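\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Strategic Gaussian Rate Distortion from Jensen's Inequality: A Short Proof for Direct, Remote, and Full-Information Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Akyol's log-determinant formula for the strategic rate--distortion function of a Gaussian semantic source. One argument covers the direct, remote, and full-information encoders. The converse is Jensen's inequality applied to a likelihood ratio. Achievability is Jensen's inequality applied to the area of a spherical cap, one coordinate at a time. We use no single-letterization, typicality, or source coding theorem. The resulting codes bring the decoder's actual posterior error covariance to within $O(\log n/n)$ of any admissible target at blocklength $n$, with no excess rate. We also obtain the waterfilling solution in all three regimes without assuming a common eigenbasis.
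\end{abstract}

\section{Introduction}
\label{sec:intro}

In ordinary lossy compression, a decoder that estimates better than the code designer planned does no harm. When the two parties have different objectives, it can. An encoder may want some directions of the source to be known and others to stay uncertain. A coding theorem for such an encoder must therefore bound the error of a Bayesian decoder from both sides.

Akyol \cite{akyol2026} studies this problem for a Gaussian state $X$. The decoder forms the minimum mean squared error (MMSE) estimate of $X$, and the encoder would like that estimate to be near a semantic variable $\Theta=BX+V$. The main result of \cite{akyol2026} is a formula for the strategic rate--distortion (RD) function,
\begin{equation}
R(D_e)=\min_{0\prec K\preceq\Sigma}
\left\{\frac12\log\frac{\det\Sigma}{\det K}:\ \tr(AK)\le D_e-c\right\}.
\label{eq:main}
\end{equation}
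Here $\Sigma$ is the covariance of what the encoder sees, $c$ is a constant, and $A$ is symmetric but possibly indefinite. The formula is Theorem~3 of that paper for an encoder that sees both $X$ and $\Theta$, and Theorems~1 and~2 for an encoder that sees only one of them.

Our proof rests on two choices. For the converse, we compare the source density with a Gaussian density whose covariance is the code's own error covariance. The quadratic terms then cancel in expectation, and only the determinants remain. For achievability, we diagonalize the target $K$ together with $\Sigma$ and encode the coordinates separately. The decoder's error covariance is then exactly diagonal. The code bounds each diagonal entry from above, and the converse bounds it from below.

The contributions are: (i) a single elementary proof of \eqref{eq:main} for all three encoders, including the construction of the codes; (ii) convergence of the posterior error covariance of these codes to any admissible target, at speed $O(\log n/n)$; and (iii) a short derivation of the optimizer, which contains \cite[Theorem~4]{akyol2026}.

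Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:water} derives the optimizer, Section~\ref{sec:disc} compares the proofs and states their scope, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Rate--Distortion Theory}

The Gaussian RD function is due to Shannon \cite{shannon1959}. Separate coding of independent components, reverse waterfilling, and variational lower bounds on the rate can be found in Berger \cite{berger1971}. Our Lemma~\ref{lem:converse} is a block form of that variational argument. Spherical codes for Gaussian sources go back to Sakrison \cite{sakrison1968} and Wyner \cite{wyner1968}. The statement of Lemma~\ref{lem:scalar}, including the order $\log n/n$, is classical \cite{wyner1968}. Our proof of it uses an order statistic, in the spirit of the analysis of random direction quantizers in \cite{jindal2006}. The vector problem with a one-sided matrix constraint on the error covariance is treated, for example, by Rahman and Wagner \cite{rahman2010}.

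\subsection{Strategic Communication and Bayesian Persuasion}

The commitment model is that of Kamenica and Gentzkow \cite{kamenica2011}. Tamura \cite{tamura2018} reduced quadratic Gaussian persuasion without a rate limit to a linear objective in a covariance matrix and solved it spectrally; see also Munif, Varma, and Lasaulce \cite{munif2026}. Akyol, Langbort, and Ba\c{s}ar \cite{akyol2017} treated the scalar problem with a rate limit. They observed that one can apply an ordinary source code to a suitable linear combination of the observations, and our code is a vector version of that idea. Le Treust and Tomala \cite{letreust2019} proved a coding theorem for persuasion on finite alphabets. They identified control of the decoder's actual beliefs as the step that standard coding arguments omit.

\subsection{Summary}

The model, the formula \eqref{eq:main}, and the semantic waterfilling laws belong to \cite{akyol2026}, which is the closest work and contains the only earlier proof of \eqref{eq:main} known to us. The tools we use are classical. Our contribution is to arrange them into a short and complete argument. None of the results cited above is assumed in it.

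\section{Problem Formulation}
\label{sec:model}

\emph{Notation}: Logarithms are natural, $\preceq$ is the Loewner order, and $|\cdot|$ is the Euclidean norm. We write $\|x\|_{W}^2=x^\top Wx$, and $\varphi_K$ is the density of $\mathcal N(0,K)$.

Let $X\sim\mathcal N(0,\Sigma_X)$ and $V\sim\mathcal N(0,\Sigma_V)$ be independent vectors in $\mathbb R^k$, and let $\Theta=BX+V$. The encoder's observation $Y\in\mathbb R^d$ is one of the following.
\begin{itemize}
\item \textbf{Direct encoder:} $Y=X$.
\item \textbf{Remote encoder:} $Y=\Theta$.
\item \textbf{Full-information encoder:} $Y=(X,V)$, which is equivalent to observing $(X,\Theta)$.
\end{itemize}
We assume $\Sigma:=\mathrm{Cov}(Y)\succ0$, as \eqref{eq:main} requires. By joint Gaussianity there are matrices $P$ and $T$ with
\begin{equation}
\E[X\mid Y]=PY,\qquad \E[\Theta\mid Y]=TY.
\label{eq:PT}
\end{equation}

Let $(X_t,\Theta_t,Y_t)$, $1\le t\le n$, be independent copies of $(X,\Theta,Y)$. An \emph{$(n,R)$ code} is a measurable map $M=f_n(Y^n)$ with at most $e^{nR}$ values. The decoder has a positive definite quadratic loss in $X$, so its best response is $\hat X_t=\E[X_t\mid M]$. The encoder, whose weight matrix is $W_e\succ0$, then suffers
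\begin{equation}
D_e(f_n)=\frac1n\sum_{t=1}^n\E\|\Theta_t-\hat X_t\|_{W_e}^2 .
\end{equation}
A level $D_e$ is \emph{achievable at rate $R$} if some sequence of $(n,R)$ codes has $\limsup_n D_e(f_n)\le D_e$. The strategic RD function $R(D_e)$ is the infimum of such rates, with $\inf\emptyset=+\infty$.

For a given message $M$, define the posterior mean, the error, and the posterior error covariance by
\begin{equation}
\hat Y_t=\E[Y_t\mid M],\qquad \xi_t=Y_t-\hat Y_t,\qquad
K_n=\frac1n\sum_{t=1}^n\E[\xi_t\xi_t^\top].
\end{equation}
Note that $\E[\hat Y_t\xi_t^\top]=0$. Finally, put
\begin{equation}
\rho(K)=\frac12\log\frac{\det\Sigma}{\det K}.
\end{equation}
A singular $K$ has $\rho(K)=+\infty$, so admitting such matrices in \eqref{eq:main}, as \cite{akyol2026} does, changes nothing.

\section{Main Results}
\label{sec:main}

We first prove \eqref{eq:main} in terms of $P$ and $T$, and then evaluate the constants for each encoder.

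\subsection{General Encoder: Observation of $Y$}

\begin{lemma}
\label{lem:distortion}
If $M$ is formed from $Y^n$, possibly with independent randomness, then the encoder's distortion equals $c+\tr(AK_n)$, where
\begin{equation}
c=\E\|\Theta-PY\|_{W_e}^2,\qquad
A=P^\top W_eT+T^\top W_eP-P^\top W_eP.
\label{eq:cA}
\end{equation}
\end{lemma}

\begin{proof}
Given $(Y^n,M)$, the means of $X_t$ and $\Theta_t$ are $PY_t$ and $TY_t$. Hence $\hat X_t=P\hat Y_t$, and
\[
\Theta_t-\hat X_t=(\Theta_t-PY_t)+P\xi_t,\qquad
\E[(\Theta_t-PY_t)\xi_t^\top]=(T-P)\,\E[\xi_t\xi_t^\top].
\]
Expanding the square and averaging over $t$ gives $c+2\tr(P^\top W_e(T-P)K_n)+\tr(P^\top W_ePK_n)$. This is $c+\tr(AK_n)$ because $K_n$ is symmetric.
\end{proof}

\begin{lemma}
\label{lem:converse}
Every $(n,R)$ code for an i.i.d.\ $\mathcal N(0,\Sigma)$ source has $0\prec K_n\preceq\Sigma$ and $\rho(K_n)\le R$.
\end{lemma}

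\begin{proof}
We have $\Sigma-K_n=\frac1n\sum_t\E[\hat Y_t\hat Y_t^\top]\succeq0$. Also $K_n\succ0$, because for $v\ne0$ the variable $v^\top Y_t$ has a density while $v^\top\hat Y_t$ takes finitely many values. Let
\[
L=\prod_{t=1}^n\frac{\varphi_{K_n}(\xi_t)}{\varphi_\Sigma(Y_t)} .
\]
The sums $\sum_t\xi_t^\top K_n^{-1}\xi_t$ and $\sum_tY_t^\top\Sigma^{-1}Y_t$ both have mean $nd$, so $\E\log L=n\rho(K_n)$. Writing $\hat y_t(m)$ for the value of $\hat Y_t$ when $M=m$, we also have
\[
\E L=\sum_m\int_{f_n^{-1}(m)}\prod_{t=1}^n\varphi_{K_n}\big(y_t-\hat y_t(m)\big)\,dy^n\le e^{nR},
\]
since each integrand is a probability density. Jensen's inequality $\E\log L\le\log\E L$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:scalar}
Fix $r\ge0$. There are $(n,r)$ codes for $G\sim\mathcal N(0,I_n)$ such that
\[
\delta_n:=\tfrac1n\,\E\big|G-\E[G\mid M]\big|^2=e^{-2r}+O(\log n/n).
\]
\end{lemma}

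\begin{proof}
Lemma~\ref{lem:converse} gives $\delta_n\ge e^{-2r}$, so only an upper bound is needed. If $r=0$, send nothing. Otherwise let $n\ge3$ be so large that $N=\lfloor e^{nr}/2\rfloor\ge1$. Draw $u_1,\dots,u_N$ uniformly from the unit sphere, independently of each other and of $G$. The message names the vector $u_*\in\{\pm u_1,\dots,\pm u_N\}$ that has the largest inner product with $G$. Put $S=\langle G,u_*\rangle/|G|$ and $\mu=\E S$.

Given $G$, the absolute cosines $|\langle G,u_j\rangle|/|G|$ are i.i.d.\ with density $\kappa(1-s^2)^{(n-3)/2}$ on $[0,1]$, where normalization forces $\kappa\ge1$. Their maximum $S$ is thus independent of $G$. Their common tail function $F$ is convex, since the density is nonincreasing, and $F(S)$ is the minimum of $N$ independent uniform variables on $[0,1]$. By Jensen's inequality,
\[
\frac{(1-\mu^2)^{(n-1)/2}}{n-1}
=\int_\mu^1 s(1-s^2)^{(n-3)/2}\,ds
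\le F(\mu)\le\E F(S)=\frac1{N+1}\le2e^{-nr}.
\]
Hence $1-\mu^2\le(2n)^{2/(n-1)}e^{-2r}$.

Averaged over codebooks, $\E\langle G,u_*\rangle$ equals $a:=\mu\,\E|G|$. Fix a codebook for which it is at least $a$. The conditional mean is no worse an estimate than $au_*$, so
\[
n\delta_n\le\E|G-au_*|^2\le n-a^2 .
\]
H\"older's inequality gives $(\E|G|)^2\ge(\E|G|^2)^3/\E|G|^4=n^2/(n+2)\ge n-2$. Therefore
\[
\delta_n\le1-\mu^2+\frac2n\le(2n)^{2/(n-1)}e^{-2r}+\frac2n
=e^{-2r}+O(\log n/n).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
The strategic RD function is given by \eqref{eq:main}, with $c$ and $A$ as in \eqref{eq:cA}. The minimum is attained if some $K$ is feasible, and both sides are $+\infty$ otherwise. Moreover, for every $K$ with $0\prec K\preceq\Sigma$:
\begin{enumerate}
\item[(a)] there are $(n,\rho(K))$ codes with $K_n=K+O(\log n/n)$;
\item[(b)] there is a Gaussian test channel from $Y$ to $U$ with posterior covariance $K$, information $I(Y;U)=\rho(K)$, and encoder distortion $c+\tr(AK)$.
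\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Achievability:} Diagonalizing $\Sigma^{-1/2}K\Sigma^{-1/2}$, write
\[
\Sigma=HH^\top,\qquad K=H\diag(e^{-2r_1},\dots,e^{-2r_d})H^\top .
\]
Then $r_i\ge0$ and $\sum_ir_i=\rho(K)$. The rows $G_1,\dots,G_d$ of $H^{-1}[Y_1\ \cdots\ Y_n]$ are independent $\mathcal N(0,I_n)$ vectors. Encode $G_i$ into $M_i$ by Lemma~\ref{lem:scalar} at rate $r_i$, and let $\delta_{n,i}$ be its mean squared error. Then $M=(M_1,\dots,M_d)$ is an $(n,\rho(K))$ code. The pairs $(G_i,M_i)$ are independent, so $\E[G_i\mid M]=\E[G_i\mid M_i]$, and the errors of different rows are independent and centered. Hence
\[
K_n=H\diag(\delta_{n,1},\dots,\delta_{n,d})H^\top=K+O(\log n/n).
\]
This proves (a). By Lemma~\ref{lem:distortion}, every $D_e\ge c+\tr(AK)$ is achievable at rate $\rho(K)$.

\emph{Converse:} Suppose a sequence of $(n,R)$ codes achieves $D_e$. By Lemma~\ref{lem:converse}, every $K_n$ lies in the compact set $\{0\preceq K\preceq\Sigma:\det K\ge e^{-2R}\det\Sigma\}$. A limit point $K$ has $\rho(K)\le R$ and, by Lemma~\ref{lem:distortion}, $c+\tr(AK)\le D_e$. This proves \eqref{eq:main}. The same compact sets are the sublevel sets of $\rho$, so the minimum is attained.

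\emph{Test channel:} Let $J=K^{-1}-\Sigma^{-1}\succeq0$ and $U=J^{1/2}Y+Z_0$, where $Z_0\sim\mathcal N(0,I)$ is independent noise. By Bayes' rule, $Y$ given $U$ is Gaussian with covariance $(\Sigma^{-1}+J)^{-1}=K$. Hence $I(Y;U)=\rho(K)$, and Lemma~\ref{lem:distortion} with $n=1$ gives the distortion.
\end{proof}

\begin{remark}
The test channel is written $U=Y+Z$ in \cite{akyol2026}. If $K\prec\Sigma$, multiplying our $U$ by $J^{-1/2}$ gives that form with independent noise $Z\sim\mathcal N(0,J^{-1})$. If $J$ is singular, independent noise would need infinite variance on $\ker J$, and our channel gives this a precise meaning. In every case $U=Y+Z$ holds literally with the Gaussian vector $Z=(J^{1/2}-I)Y+Z_0$, which may be correlated with $Y$.
\end{remark}

\subsection{Direct, Remote, and Full-Information Encoders}

It remains to check that \eqref{eq:cA} gives the constants of \cite{akyol2026}. In the notation of that paper, let
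\[
\tilde W=W_eB+B^\top W_e-W_e,\qquad
C_0=\mathrm{Cov}(\Theta-X)=(B-I)\Sigma_X(B-I)^\top+\Sigma_V .
\]

\emph{Direct encoder.} Here $\Sigma=\Sigma_X$, $P=I$, and $T=B$. Thus $c=\tr(W_eC_0)$ and $A=\tilde W$, which gives \cite[Theorem~1]{akyol2026}.

\emph{Remote encoder.} Here $\Sigma=B\Sigma_XB^\top+\Sigma_V$, $P=L_X:=\Sigma_XB^\top\Sigma^{-1}$, and $T=I$. Thus $c=\E\|\Theta-\E[X\mid\Theta]\|_{W_e}^2$. Writing $T=BL_X+L_V$ with $L_V:=\Sigma_V\Sigma^{-1}$, we get
\[
A=L_X^\top\tilde WL_X+L_X^\top W_eL_V+L_V^\top W_eL_X .
\]
These are the quantities $D_\infty^{\mathrm{rem}}$ and $Q$ of \cite[Theorem~2]{akyol2026}.

\emph{Full-information encoder.} Here $\Sigma=\mathrm{blkdiag}(\Sigma_X,\Sigma_V)$, $P=[\,I\ \ 0\,]$, and $T=[\,B\ \ I\,]$. Thus
\begin{equation}
c=\tr(W_eC_0),\qquad A=\begin{bmatrix}\tilde W&W_e\\W_e&0\end{bmatrix},
\label{eq:full}
\end{equation}
which gives \cite[Theorem~3]{akyol2026}.

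\section{Implications for Posterior Design}
\label{sec:water}

The proof above never needed to solve the program \eqref{eq:main}. Solving it takes one more inequality. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, and choose $H$ with $HH^\top=\Sigma$ and $H^\top AH=\diag(\lambda_i)$.

\begin{corollary}
\label{cor:water}
Let $\nu>0$ and $D_e=c+\sum_i\min\{\lambda_i,\nu\}$. The unique minimizer in \eqref{eq:main} and the corresponding rate are
\[
K_\nu=H\diag\!\left(\frac{\nu}{\max\{\lambda_i,\nu\}}\right)H^\top,
\qquad
R(D_e)=\frac12\sum_{i:\,\lambda_i>\nu}\log\frac{\lambda_i}{\nu}.
\]
The matrix $K_\nu$ also minimizes $\tr(AK)$ over $0\prec K\preceq\Sigma$ subject to $\rho(K)\le\rho(K_\nu)$. If $D_e\ge c+\sum_i\lambda_i$, then $R(D_e)=0$. For all remaining $D_e$, $R(D_e)=+\infty$.
\end{corollary}

\begin{proof}
For $0\prec K\preceq\Sigma$, let $x_i\in(0,1]$ be the diagonal entries of $H^{-1}KH^{-\top}$, so that $\tr(AK)=\sum_i\lambda_ix_i$. By Hadamard's inequality, the determinant of this positive definite matrix is at most $\prod_ix_i$, with equality only if it is diagonal. Hence
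\[
\tr(AK)+2\nu\rho(K)\ge\sum_i(\lambda_ix_i-\nu\log x_i).
\]
The $i$th term has the unique minimizer $x_i=\nu/\max\{\lambda_i,\nu\}$ on $(0,1]$. So $K_\nu$ uniquely minimizes the left side, and no other $K$ is as good in both $\tr(AK)$ and $\rho(K)$. Since $\tr(AK_\nu)=\sum_i\min\{\lambda_i,\nu\}$, both optimality claims follow.

If $D_e-c\ge\sum_i\lambda_i$, then $K=\Sigma$ is feasible. In the remaining cases, either all $\lambda_i\le0$ and $D_e-c<\sum_i\lambda_i$, or some $\lambda_i>0$ and $D_e-c\le\sum_i\min\{\lambda_i,0\}$. In both cases $\sum_i\lambda_ix_i>D_e-c$ for every $K$.
\end{proof}

\begin{remark}
Suppose that $\Sigma_X,\Sigma_V,B,W_e$ are diagonal in one orthonormal basis, with entries $\sigma_i^2,\tau_i^2,b_i,w_i$. For the full-information encoder, $\Sigma^{1/2}A\Sigma^{1/2}$ then splits into the blocks
\[
\begin{bmatrix}\tilde w_i\sigma_i^2&w_i\sigma_i\tau_i\\w_i\sigma_i\tau_i&0\end{bmatrix}
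=\Omega_i\diag(a_i^+,a_i^-)\Omega_i^\top,\qquad
a_i^\pm=\frac{\tilde w_i\sigma_i^2\pm\sqrt{\tilde w_i^2\sigma_i^4+4w_i^2\sigma_i^2\tau_i^2}}{2},
\]
where $\tilde w_i=w_i(2b_i-1)$, $\Omega_i$ is orthogonal, and $a_i^+>0>a_i^-$. Take $H$ with blocks $H_i=\diag(\sigma_i,\tau_i)\Omega_i$. The optimal covariance at rate $R$ then has blocks $H_i\diag(\min\{1,\nu/a_i^+\},1)H_i^\top$, where $\sum_i\log\min\{1,\nu/a_i^+\}=-2R$. This is \cite[Theorem~4]{akyol2026}.
\end{remark}

\section{Discussion}
\label{sec:disc}

\subsection{What Has Been Simplified}

The distortion is computed separately for each encoder in \cite{akyol2026}, and in the full-information case this means tracking the cross-covariances of $X$, $V$, and their estimates. Lemma~\ref{lem:distortion} replaces these computations by the expansion of one square.

The converse in \cite{akyol2026} uses the chain rule for mutual information, a time-sharing variable, the maximum entropy property of the Gaussian law, and the concavity of $\log\det$. Lemma~\ref{lem:converse} needs only the concavity of the scalar logarithm.

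For achievability, \cite{akyol2026} appeals to block coding for a test channel and takes the resulting posterior covariance to be that of the channel. This step needs an argument beyond the usual coding theorem, which yields only $K_n\preceq K+o(1)I$. Such a bound does not give $\tr(AK_n)\le\tr(AK)+o(1)$ when $A$ has a negative eigenvalue. The matrix \eqref{eq:full} always has $k$ of them, since its quadratic form in $(x,v)$ is $x^\top z$ in the coordinates $x$ and $z=\tilde Wx+2W_ev$. In our proof, Lemma~\ref{lem:scalar} takes the place of the coding theorem, and the missing control follows from independence and the converse already proved.

\subsection{Modeling Assumptions and Limitations}

Gaussianity is used for the linear regressions \eqref{eq:PT}, for the density in Lemma~\ref{lem:converse}, and for the law and independence of the whitened coordinates. If $\Sigma$ is singular, Theorem~\ref{thm:main} applies after $Y$ is expressed in a basis of its support. The codebooks are obtained by averaging, and we make no claim about their computational cost. The applications to multimodality and compute budgets in \cite[Section~V]{akyol2026} are separate results and are not treated here.

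\section{Conclusion}
\label{sec:concl}

At rate $R$, the possible limits of the decoder's posterior error covariance are exactly the matrices $0\prec K\preceq\Sigma$ with $\rho(K)\le R$. Each inclusion rests on one application of Jensen's inequality. Since the encoder's distortion is affine in $K$, the strategic RD function follows for all three encoders at once.

\end{document}
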